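# How Loose Is a Peak-Memory Certificate? Tight Gaps, a Cube-Root Guarantee, and the Limits of Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory scheduler can stop once a lower bound meets the peak of its order. Fomin, Koryabkin and Sheludko proposed two such bounds, the forward and reverse trap bounds $\mathcal F$ and $\mathcal R$. They asked whether the better of the two is always within a constant factor of the optimal peak $\mathrm{OPT}$. We show that it is not, and we determine the worst case. On single-sink DAGs with at most $n$ operations and tensor sizes in $[1,W]$, the largest ratio is $\Theta(\min\{n,\sqrt{nW}\})$.

The two bounds nevertheless have a guarantee that does not depend on the size of the graph. With a single sink and sizes at least one, $\mathrm{OPT}\le\mathcal F^2\mathcal R$, and an order within this budget can be found in polynomial time. The exponent three is optimal: some unit-weight DAGs have both bounds at most $\lambda$ and $\mathrm{OPT}=\Omega(\lambda^3/\log\lambda)$.

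Finally, we consider all certificates that divide the orders into cases and bound each case by one minimum cut. On our unit-weight examples, such a certificate needs $2^{\Omega(n)}$ cuts to come within a constant factor of the optimum.

## 1 Introduction

Reordering the operations of a network can save memory without adding work, but finding the best order is NP-hard [11]. A practical scheduler therefore needs a cheap way to recognize that further search is pointless.

Fomin, Koryabkin and Sheludko [4] supply one. Their trap bounds $\mathcal F$ and $\mathcal R$ take $O(n^2)$ minimum cuts each, and they prove optimality for 115 of 122 compiled graphs. The bounds also appear to cover each other's weaknesses. On both families where [4] proves $\mathcal F$ arbitrarily loose, $\mathcal R$ is exact, and an adversarial search never pushed $\mathrm{OPT}/\max(\mathcal F,\mathcal R)$ above 1.5. Whether this ratio is bounded was left open. We answer that question, and then ask whether a better certificate of the same kind could exist.

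**The gap is polynomial, and we find its order.** For single-sink DAGs with sizes in $[1,W]$, the worst ratio is $\Theta(\min\{n,\sqrt{nW}\})$ (Theorem 2). This is $\Theta(\sqrt n)$ for unit weights and $\Theta(n)$ for unrestricted ones. A polynomial gap already occurs for a two-dimensional stencil followed by pooling.

**Together, the traps certify a cube root.** If there is a single sink and all sizes are at least one, then
$$\max(\mathcal F,\mathcal R)\le\mathrm{OPT}\le\mathcal F^2\mathcal R .$$
So the two kinds of trap are the only obstructions to a small peak, up to a polynomial. The proof assembles the minimum cuts behind $\mathcal F$ into an order (Theorem 4). A recursive example shows that no exponent below three is possible (Theorem 5).

**More cuts do little.** Both bounds belong to a broad class of *cut certificates*, which also contains branch-and-bound on precedences with trap bounds at the leaves. On our unit-weight examples, polynomially many cuts leave a gap of $\Omega(\sqrt{n/\log n})$, and a constant gap takes $2^{\Omega(n)}$ cuts (Theorem 7). No complexity assumption is involved.

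Complete proofs are in the appendices.

## 2 Background and Model

**The one-shot model.** We use the model of [4]. The operations form a DAG on a set $V$ of size $n$, and an *order* is a topological order. An *ideal* is a set closed under taking ancestors. We write $A(v)$ for the strict ancestors of $v$, and $D(v)$ for $v$ together with its descendants. Logarithms are binary unless written $\ln$.

A buffer is *live* after an ideal $X$ if two conditions hold: it is external or was produced in $X$, and it is pinned or has a consumer outside $X$. Let $L(X)$ be the total size of the live buffers. Running $v$ after $X$ costs $L(X)+c(v)$, where $c(v)$ is the size of the outputs and scratch space of $v$. The peak of an order is its largest cost, and $\mathrm{OPT}$ is the least peak.

We use three elementary facts about ideals $X$ and $Y$:

- $L(X\cup Y)+L(X\cap Y)\le L(X)+L(Y)$ (submodularity [4]).
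- A buffer live after $X\cup Y$ or after $X\cap Y$ is live after $X$ or after $Y$.
- $L(X\cup\{v\})\le L(X)+c(v)$ whenever $v$ is ready after $X$.

**Trap bounds.** The bounds of [4] are
$$\mathcal F=\max_{S\ne V}\ \min_{v\text{ ready after }S}\ \min_{A(v)\subseteq X\subseteq S}\big(L(X)+c(v)\big),$$
$$\mathcal R=\max_{T\ne\emptyset}\ \min_{v\text{ maximal in }T}\ \min_{T\setminus\{v\}\subseteq X\subseteq V\setminus D(v)}\big(L(X)+c(v)\big),$$
where $S$, $T$ and $X$ range over ideals. Both are at most $\mathrm{OPT}$, because an order has a first operation outside $S$ and a last operation in $T$.

**Two classes of instances.** An instance is *plain* if it has one sink, no scratch and no external inputs, and each operation produces one buffer, read by its direct successors. The size of that buffer is the *weight* of the operation, and the buffer of the sink is pinned. All our examples are plain.

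Our guarantees cover a larger class. An instance is *anchored* if it has an operation $t$ with $c(t)\ge1$ such that every other operation produces a buffer of size at least one that has a consumer. Multiple outputs, scratch and external inputs are allowed. Plain instances with weights at least one are anchored.

## 3 Hiding a Peak from Both Traps

Let $m\ge8$ be a power of two and let $H$ be a 4-regular graph on $m$ vertices. The plain instance $E(H,W)$ has three layers:

- a *source* of weight $W$ for each vertex of $H$;
- a *merge* of weight one for each of the $2m$ edges, reading the sources at its two ends;
- a complete binary in-tree of unit weights whose leaves are the merges.

It has $n=5m-1$ operations, in-degree at most two and out-degree at most four. The tree has height $\ell=\log(2m)$.

There is a constant $\eta>0$ such that, for every such $m$, some $H$ has the following property: every set of $m/2$ vertices contains at least $\eta m$ vertices with a neighbour outside the set. Random 4-regular graphs have it for large $m$ [3], and any connected graph serves for the finitely many other $m$. We call such an $H$ an *expander*.

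**Proposition 1.** *Let $1\le W\le m$. Then $E(H,W)$ has $\mathcal F\le5\sqrt{mW}$ and $\mathcal R\le4\ell+5W$. If $H$ is an expander, then $\mathrm{OPT}\ge\eta mW$.*

The expensive moment comes when half of the sources have run, and each bound can step around it. The reverse bound may assume that everything outside $D(v)$ is finished. The forward bound may evaluate each subtree with $s$ leaves in isolation, at cost $O(sW)$, and then assume that all $2m/s$ of them are finished. Balancing these two costs gives the square root.

No example does better by more than a constant factor.

**Theorem 2.** *Let $W\ge1$. Over plain instances with at most $n$ operations and weights in $[1,W]$, the supremum of $\mathrm{OPT}/\max(\mathcal F,\mathcal R)$ is $\Theta(\min\{n,\sqrt{nW}\})$, with absolute constants.*

**A stencil is enough for a polynomial gap.** Tile-level graphs are proposed in [4] as the next application of the certificates. The following example has that shape: it combines adjacent tiles and then pools the results.

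**Proposition 3.** *Let $H$ be the $k\times k$ torus, where $k\ge4$ is a power of two, and let the in-tree follow a recursive bisection of the grid. Then $E(H,1)$ has $\mathrm{OPT}/\max(\mathcal F,\mathcal R)=\Omega(n^{1/6})$.*

Appendix A analyzes the examples. The upper bound in Theorem 2 follows from the next section.

## 4 Turning the Absence of Traps into a Schedule

A small value of $\mathcal F$ gives every operation some cheap prefix. Prefixes of different operations may be incompatible, so they need not belong to one order. The next theorem bounds the price of reconciling them.

**Theorem 4.** *Every anchored instance satisfies:*

*(a) $\mathrm{OPT}\le\mathcal F^2\mathcal R$.*

*(b) $\mathrm{OPT}\le3\mathcal F^2\,(1+2\log n/\log\mathcal F)$ if $\mathcal F\ge3$, and $\mathrm{OPT}=\mathcal F$ otherwise.*

*For rational sizes, orders within these bounds can be computed in polynomial time.*

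The proof (Appendix B) starts by choosing the cheap prefixes so that they are nested along every directed path. We can then advance along $k$ paths while holding only $k+1$ prefixes. The operations left between consecutive steps form subproblems with fewer than $\mathcal F$ exits each, and we follow one path per exit. A level of the recursion therefore costs $\mathcal F^2$. The reverse bound limits the number of levels. Part (b) uses a different recursion, which pays $O(\mathcal F^2)$ only when the subproblem shrinks by a factor $\sqrt{\mathcal F}$.

Substituting the expander example into its own sources shows that these costs do accumulate.

**Theorem 5.** *For every power of two $m\ge8$ and every integer $d\ge1$, there is a plain unit-weight instance of in-degree at most two and out-degree at most four with*
$$n\le6m^d,\qquad\mathcal F\le5\sqrt m,\qquad\mathcal R\le1+d(4\log m+8),\qquad\mathrm{OPT}\ge\eta md .$$

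For large $\lambda$, take the largest $m$ with $5\sqrt m\le\lambda$. Two choices of $d$ are of interest.

- With $d=\lfloor(\lambda-1)/(4\log m+8)\rfloor$, both trap bounds are at most $\lambda$ and $\mathrm{OPT}=\Omega(\lambda^3/\log\lambda)$. So the cubic bound from Theorem 4(a) is tight up to one logarithm.
- For a size limit $n\ge\lambda^2$, take $d=\lfloor\log(n/6)/\log m\rfloor$. Then $\mathcal F\le\lambda$ and $\mathrm{OPT}=\Omega(\lambda^2\log n/\log\lambda)$. So Theorem 4(b) is tight up to a constant in this range.

## 5 Cut Certificates and Their Limits

One might try to repair the bounds by looking several steps ahead, by combining the two directions, or by branching. The following definition allows all three.

**Definition 6.** A *query* is a pair $(v,\mathcal L)$, where $v$ is an operation and $\mathcal L$ is a nonempty family of ideals closed under union and intersection. Its value is $c(v)+\min_{X\in\mathcal L}L(X)$. An order *meets* the query if the set of operations before $v$ belongs to $\mathcal L$. A *cut certificate* of size $N$ is a list of $N$ queries such that every order meets at least one. Its value is the least value of its queries.

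The value of a cut certificate is at most $\mathrm{OPT}$. A query can express any minimum cut for $L$ in which some operations are forced into the prefix, some are forced out, and extra precedences are imposed. We charge nothing for finding the queries or for checking that they cover all orders.

Each trap bound is the value of a certificate of size at most $n$. A search that branches on "does $u$ precede $v$?" and applies a trap bound at each of its $k$ leaves gives a certificate of size at most $kn$.

**Theorem 7.** *Let $1\le W\le m$ and $b=\log(4N)$. Every cut certificate of size $N$ for $E(H,W)$ has value at most*
$$181\max\{\sqrt{mWb},\,Wb\}.$$

For an expander $H$, comparison with Proposition 1 has three consequences.

- With unit weights, certificates of polynomial size have gap $\Omega(\sqrt{n/\log n})$. They improve on the worst case of the trap bounds by at most a factor $O(\sqrt{\log n})$.
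- With $W=m$, certificates of polynomial size have gap $\Omega(n/\log n)$. The largest single weight is already within a factor $n$ of the optimum.
- With unit weights, certifying any fixed fraction of $\mathrm{OPT}$ requires $N=2^{\Omega(n)}$.

The proof (Appendix C) first runs a random half of the low subtrees. A query of high value must predict many of the coin flips, so few queries cannot catch every outcome.

## 6 Related Work

**Peak-memory scheduling.** The trap bounds and the question we answer are from [4]. They strengthen the wavefront bound of Elango et al. [5]. Our example combines the two families of [4], pairwise merges and binary in-trees, after replacing the complete graph by an expander. Lemma 10 extends their in-tree argument. Jin et al. [8] use minimum topological cuts to rearrange schedules.

Austrin, Pitassi and Wu [2] rule out constant-factor approximation of one-shot pebbling under the Small Set Expansion hypothesis. That is conditional evidence for an unbounded ratio, but it gives no polynomial gap. Indeed, Anand [1] approximates register sufficiency within $O(\log n)$ by linear programming. The unit-weight gaps proved here are therefore specific to cut certificates.

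**Obstructions to small width.** The closest analogue of Theorem 7 is due to Grohe and Marx [7]. Brambles of polynomial size certify roughly the square root of treewidth, and on expanders a polynomially larger order requires exponential size. Theorem 4(a) resembles the theorem of Groenland, Joret, Nadara and Walczak [6] that bounds pathwidth by the product of treewidth and the height of a binary-tree subdivision, up to a constant. Those results concern undirected graphs and different certificates, and we use neither.

**Techniques.** Strahler numbers, and the induction showing that an unfinished subtree holds a register, are classical in expression evaluation [9, 10]. The nesting of smallest minimizers in Lemma 8 is the monotonicity argument of Topkis [12].

## 7 Limitations

These are worst-case results. They are consistent with the good empirical performance reported in [4], and they do not affect the soundness of its certificates.

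Theorem 4 is measured in units of the smallest required output, so it is weak when tensor sizes vary widely. Some such unit is necessary: dividing all weights of $E(H,m)$ by $m$, for an expander $H$, gives $\max(\mathcal F,\mathcal R)\le7$ and $\mathrm{OPT}\ge\eta m$.

We have not closed the logarithmic factor between $\lambda^3$ and $\lambda^3/\log\lambda$. Theorem 7 does not cover linear-programming bounds, or dominance rules that discard orders without bounding their peaks.

## 8 Conclusion

On single-sink DAGs with weights at least one, the two trap bounds always certify the cube root of the optimal peak, and no larger power is guaranteed. Their worst ratio is $\Theta(\sqrt n)$ with unit weights and $\Theta(n)$ with arbitrary weights. Cut certificates of polynomial size can improve these ratios only by logarithmic factors, so a substantially better worst case needs a different kind of certificate.

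## A The examples

We bound the traps from above with two observations.

**(F)** Suppose that in some order every $v$ has an ideal $X$ that contains $A(v)$, contains only operations before $v$, and satisfies $L(X)+c(v)\le\lambda$. Then $\mathcal F\le\lambda$. Indeed, given $S$, the first operation of this order outside $S$ is ready, and its ideal $X$ lies in $S$.

**(R)** We have $\mathcal R\le\rho$, where $\rho=\max_v\big(c(v)+L(V\setminus D(v))\big)$. Indeed, $X=V\setminus D(v)$ is always allowed in the definition of $\mathcal R$.

For a power of two $s\le2m$, a *block* is a subtree of the in-tree with $s$ leaves. There are $2m/s$ blocks. The *top* of a subtree is its last vertex. Merges count as tree vertices.

### A.1 Proof of Proposition 1

*The optimum.* Stop any order when exactly $m/2$ sources have run. At least $\eta m$ of them have a neighbour that has not run. Each of these is still needed by the merge of that edge. Hence $\mathrm{OPT}\ge\eta mW$.

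*The reverse bound.* If $v$ is a tree vertex, then $D(v)$ is its path to the sink. The vertices live after $V\setminus D(v)$ are the two inputs of $v$ and at most $\ell$ siblings along the path. The cost is at most $\ell+2W+1$.

If $v$ is a source, then $D(v)$ consists of $v$ and four such paths. At most four sources and $4\ell$ siblings are live, and $c(v)=W$. Thus $\rho\le4\ell+5W$.

*The forward bound.* Choose the power of two $s$ with $s\le\sqrt{m/W}<2s$. Run the sources first and then the tree by increasing height. We apply (F) to this order.

- For a source, take $X=\emptyset$. The cost is $W$.
- For $v$ in a block, take $X=A(v)$. At most $2s$ sources and two tree vertices are live. The cost is at most $2sW+3\le2\sqrt{mW}+3$.
- For $v$ above the blocks, let $X$ contain all earlier operations. The live vertices are tops of disjoint subtrees, each containing a block. The cost is at most $2m/s+1\le4\sqrt{mW}+1$.

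All three costs are at most $5\sqrt{mW}$. ∎

### A.2 The lower bound in Theorem 2

For $n<39$ it suffices that the ratio is at least one. Otherwise take the largest power of two $m$ with $5m-1\le n$, an expander $H$, and $W'=\min\{W,m\}$. By Proposition 1, both trap bounds of $E(H,W')$ are $O(\sqrt{mW'})$, while $\mathrm{OPT}\ge\eta mW'$. The ratio is $\Omega(\sqrt{mW'})=\Omega(\min\{n,\sqrt{nW}\})$. ∎

### A.3 Proof of Proposition 3

Here $m=k^2$. Assign to each grid point its right and upper edge, and make these two merges siblings. Build the rest of the tree by halving the grid alternately in the two directions. A tree vertex $v$ with $s\ge2$ leaves then corresponds to a rectangle of $s/2$ points with aspect ratio at most two.

After $A(v)$, a live source lies on the border of this rectangle or next to it, so $L(A(v))=O(\sqrt s)$. The forward argument of A.1 with blocks of size $s=\Theta(m^{2/3})$ now gives $\mathcal F=O(\sqrt s+m/s)=O(m^{1/3})$. Proposition 1 gives $\mathcal R=O(\log m)$.

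Stop an order when half of the sources have run. Call a row or column *mixed* if it has both executed and unexecuted sources. Every mixed line contains a live source. If fewer than $k/2$ rows are mixed, then some row is fully executed and some row is untouched, so all $k$ columns are mixed. In either case $\mathrm{OPT}\ge k/2$, and the ratio is $\Omega(m^{1/6})$. ∎

### A.4 Proof of Theorem 5

Fix an expander $H$ and let $E_0$ be one vertex of unit weight. Form $E_d$ from $E(H,1)$ by replacing each source with a private copy of $E_{d-1}$, whose sink takes the place of that source. The degree bounds are preserved. The sizes obey $n_d=mn_{d-1}+4m-1$, so $n_d+5\le m(n_{d-1}+5)$ and $n_d\le6m^d$.

*The forward bound.* We show by induction that (F) applies with $\lambda=5\sqrt m$. Run the copies one after another in their inductive orders, and then the outer tree by height. A vertex in a copy uses its inductive ideal inside that copy, at unchanged cost. A vertex of the outer tree uses the ideal from A.1, with each source replaced by its entire copy. Only the sink of a finished copy can be live, so this cost is also unchanged.

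*The reverse bound.* Let $\rho_d$ be the value of $\rho$ for $E_d$, so $\rho_0=1$. For $v$ in the outer tree the cost is at most $\ell+3$. For $v$ in a copy, that copy contributes at most $\rho_{d-1}$. Outside it, only the four neighbouring sinks and at most $4\ell$ tree vertices are live. Hence $\rho_d\le\rho_{d-1}+4\ell+4=\rho_{d-1}+4\log m+8$.

*The optimum.* An order of $E_d$ induces an order of each copy. Mark in each copy a step at which that copy alone uses at least $\mathrm{OPT}(E_{d-1})$. Consider the $(m/2+1)$-th marked step, and let $U$ be the set of $m/2$ copies marked earlier. No copy outside $U$ has run its sink before this step, because the sink is the last operation of its copy.

Suppose that a copy in $U$ has a neighbour outside $U$. The copy has started, and the merge for that edge has not run. A directed path from an executed vertex of the copy to this merge therefore contains a live vertex of the copy. There are at least $\eta m$ such copies, and the copy of the current step is not among them. Thus $\mathrm{OPT}(E_d)\ge\mathrm{OPT}(E_{d-1})+\eta m$. ∎

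## B The upper bounds

Fix an anchored instance. For each $v\ne t$, choose a consumed output of size at least one, and let $p(v)$ be one of its consumers. We say that $v$ *feeds* $p(v)$. The arcs $v\to p(v)$ form a spanning in-tree with sink $t$.

An *exit* of a set $M\subseteq V$ is a vertex $v\in M$ with $v=t$ or $p(v)\notin M$. If $X$ is an ideal without $t$, every exit of $X$ has a live output of size at least one. So $X$ has at most $L(X)$ exits.

### B.1 Nested witnesses

**Lemma 8.** *There are an order $\pi$ and ideals $X_v$ and $I_v=X_v\cup\{v\}$, for $v\in V$, such that:*

1. *$X_v$ contains $A(v)$, and all its members precede $v$ in $\pi$;*
2. *$L(X_v)+c(v)\le\mathcal F$;*
3. *$I_u\subseteq X_v$ whenever $u\in A(v)$.*

*Proof.* Build $\pi$ one operation at a time. By the definition of $\mathcal F$, the current prefix has a ready operation $v$ that costs at most $\mathcal F$ after some ideal between $A(v)$ and that prefix. Append $v$, and call the prefix before it $P_v$.

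By submodularity, the minimizers of $L$ among the ideals between $A(v)$ and $P_v$ are closed under intersection. Let $X_v$ be the smallest one. This gives (1) and (2).

Let $u\in A(v)$, so that $A(u)\subseteq A(v)$ and $P_u\subseteq P_v$. The ideal $X_u\cup X_v$ lies between $A(v)$ and $P_v$, so $L(X_u\cup X_v)\ge L(X_v)$. Submodularity gives $L(X_u\cap X_v)\le L(X_u)$. Since $X_u\cap X_v$ lies between $A(u)$ and $P_u$, the choice of $X_u$ forces $X_u\subseteq X_v$. Also $u\in A(v)\subseteq X_v$. ∎

We call the ideals $X_v$ and $I_v$ *witnesses*. Each has $L\le\mathcal F$. Since $c(v)\ge1$, each $X_v$ has at most $\mathcal F-1$ exits. Both $\emptyset$ and $V=I_t$ are witnesses.

Every feeder of $v$ is an exit of $X_v$. If $\mathcal F<3$, no vertex has two feeders, so the spanning tree is a path and the order is unique. Then $X_v=P_v$ and $\mathrm{OPT}=\mathcal F$. As $\mathcal F,\mathcal R\ge1$, this proves Theorem 4 in that case. From now on assume $\mathcal F\ge3$.

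### B.2 Sweeping along chains

An ideal is *$k$-generated* if it can be formed by unions and intersections from $\emptyset$, $V$ and at most $k$ witnesses. Such an ideal is $\emptyset$, or $V$, or a combination of those $k$ witnesses alone. In the last case each of its live buffers is live after one of them. Hence it has $L\le k\mathcal F$ whenever $k\ge1$.

For $M\subseteq V$, let $\kappa(M)$ be the least $k$ for which $M$ can be listed so that every initial segment equals $M\cap Y$ for some $k$-generated ideal $Y$. Different segments may use different witnesses. Sets with at most one element have $\kappa=0$. For $M=V$ the initial segments are ideals, so the list is an order. Therefore
$$\kappa(V)\le k\ \text{ and }\ k\ge1\quad\Longrightarrow\quad\mathrm{OPT}\le(k+1)\mathcal F.\tag{$*$}$$

A *chain* is a set totally ordered by the ancestor relation.

**Lemma 9.** *Suppose that $Q\subseteq M$ contains all exits of $M$ and is a union of $k$ chains. Then $M\setminus Q$ can be partitioned into possibly empty sets $B_q\subseteq X_q$, for $q\in Q$, each with at most $\mathcal F-1$ exits, such that*
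$$\kappa(M)\le k+1+\max_q\kappa(B_q).$$

An empty maximum is read as zero.

*Proof.* List $Q$ as $q_1,q_2,\dots$ in the order $\pi$. Put $Y_0=\emptyset$ and $Y_i=I_{q_1}\cup\dots\cup I_{q_i}$. These ideals have three properties.

- By Lemma 8(3), only the last listed member of each chain is needed in the union. So $Y_i$ is $k$-generated.
- By Lemma 8(1), $Y_i\cap Q=\{q_1,\dots,q_i\}$.
- Following $p$ from any vertex of $M$ leads to an exit of $M$. So the last $Y_i$ contains $M$.

Hence the sets $B_{q_i}=(M\cap X_{q_i})\setminus Y_{i-1}$ partition $M\setminus Q$.

Let $x$ be an exit of $B_{q_i}$. Since $x\notin Q$, we have $x\ne t$ and $p(x)\in M$. Since $Y_{i-1}$ is an ideal that omits $x$, it also omits $p(x)$. It follows that $p(x)\notin X_{q_i}$. So $x$ is one of the at most $\mathcal F-1$ exits of $X_{q_i}$.

Now list $M$ as $B_{q_1},q_1,B_{q_2},q_2,\dots$, using an optimal list within each part. Every initial segment has the form $M\cap Y_i$, or the form
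$$M\cap\big(Y_{i-1}\cup(X_{q_i}\cap Y)\big)$$
with $Y$ a $\kappa(B_{q_i})$-generated ideal. Counting witnesses gives the bound. ∎

### B.3 Proof of Theorem 4(a)

Define the Strahler number $\sigma$ on the spanning tree. A vertex without feeders has $\sigma=1$. Otherwise let $j$ be the largest value among its feeders. The vertex has $\sigma=j+1$ if at least two feeders attain $j$, and $\sigma=j$ if only one does. Put $h=\sigma(t)$.

**Lemma 10.** $h\le\mathcal R$.

*Proof.* Define sets $C(v)$ recursively. If $v$ has no feeder, let $C(v)=\{v\}$. If a single feeder $u$ has the largest value, let $C(v)=C(u)$. Otherwise let $C(v)=C(u)\cup C(u')$ for two feeders of largest value.

By induction, for each $x\in C(v)$ there are $\sigma(v)-1$ disjoint subtrees hanging off the tree path from $x$ to $v$, each containing a member of $C(v)\setminus\{x\}$.

Let $T$ consist of $C(t)$ and all its ancestors in the DAG. Any maximal $x\in T$ lies in $C(t)$. Take an ideal $X$ with $T\setminus\{x\}\subseteq X\subseteq V\setminus D(x)$. Each of the $h-1$ subtrees for $x$ meets $X$ and feeds a vertex of $D(x)$, so it contains an exit of $X$. Thus $L(X)+c(x)\ge h$, and this choice of $T$ shows $\mathcal R\ge h$. ∎

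We claim that if $M$ has at most $\mathcal F-1$ exits and $\sigma\le j$ on $M$, then $\kappa(M)\le j\mathcal F$. For $j=0$ the set is empty.

For $j\ge1$, let $Q$ consist of the exits of $M$ and the vertices of $M$ with $\sigma=j$. The spanning tree restricted to $M$ has one component per exit. The value $\sigma$ never decreases along $p$, and a vertex with $\sigma=j$ has at most one feeder with $\sigma=j$. So $Q$ meets each component in a path that ends at its exit. In particular, $Q$ is a union of at most $\mathcal F-1$ chains.

Apply Lemma 9. Every part has at most $\mathcal F-1$ exits and has $\sigma\le j-1$. By induction $\kappa(M)\le\mathcal F+(j-1)\mathcal F$, which proves the claim.

The set $V$ has one exit, so the same step gives $\kappa(V)\le2+(h-1)\mathcal F$. By $(*)$ and Lemma 10,
$$\mathrm{OPT}\le\big(3+(h-1)\mathcal F\big)\mathcal F\le h\mathcal F^2\le\mathcal F^2\mathcal R.\qquad∎$$

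### B.4 Proof of Theorem 4(b)

Put $\theta=\mathcal F^{-1/2}$ and $\varphi(x)=(2\mathcal F+2)(1+2\ln x/\ln\mathcal F)$. Then
$$\varphi(\theta x)=\varphi(x)-(2\mathcal F+2),\qquad\varphi((1-\theta)x)\le\varphi(x)-\frac{4\sqrt{\mathcal F}}{\ln\mathcal F}\le\varphi(x)-1 .$$
We show by induction on $|M|$ that every nonempty $M$ with at most $\mathcal F$ exits has $\kappa(M)\le\varphi(|M|)$.

Let $v$ be the first operation in $\pi$ with $|M\cap I_v|>\theta|M|$. It exists because $I_t=V$. Set $M'=M\cap X_v$ and $M''=M\setminus I_v$.

An exit of $M'$ is an exit of $M$ or of $X_v$, so there are at most $2\mathcal F$ of them. Apply Lemma 9 to $M'$, with each exit as its own chain. Every such exit $q$ precedes $v$ in $\pi$, so $|B_q|\le|M\cap I_q|\le\theta|M|$.

Since $I_v$ is an ideal, every exit of $M''$ is an exit of $M$. Moreover $|M''|<(1-\theta)|M|$.

List $M'$, then $v$ if it belongs to $M$, and then $M''$. The initial segments have the form $M\cap X_v\cap Y$ or $M\cap(I_v\cup Y)$, where $Y$ comes from the list of $M'$ or of $M''$, respectively. Hence
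$$\kappa(M)\le\max\Big\{2\mathcal F+2+\max_q\kappa(B_q),\ \ 1+\kappa(M'')\Big\}.$$
For nonempty parts, the induction hypothesis and the two relations for $\varphi$ bound these terms by $\varphi(|M|)$. For empty parts it suffices that $\varphi(|M|)\ge2\mathcal F+2$.

Finally, $(*)$ gives $\mathrm{OPT}\le(\varphi(n)+1)\mathcal F\le3\mathcal F^2(1+2\ln n/\ln\mathcal F)$.

*Running time.* Lemma 8 needs $O(n^2)$ minimum cuts, as in [4], and the smallest minimizers can be read from the residual networks. Both recursions call themselves on disjoint proper subsets and otherwise use only set operations. So both orders are found in polynomial time. ∎

### B.5 The upper bound in Theorem 2

In a plain instance, $\mathrm{OPT}$ is at most the total weight. Each weight is at most $W$, and by Lemma 8(2) it is at most $\mathcal F$. Hence $\mathrm{OPT}\le nW$ and $\mathrm{OPT}/\mathcal F\le n$. Theorem 4(b) gives the other bound in three cases.

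- If $\mathcal F<3$, then $\mathrm{OPT}/\mathcal F=1$.
- If $3\le\mathcal F<n^{1/4}$, then $\mathrm{OPT}/\mathcal F\le3n^{1/4}(1+2\ln n)=O(\sqrt n)$.
- Otherwise $\mathrm{OPT}\le27\mathcal F^2$, so $\mathrm{OPT}/\mathcal F\le\sqrt{27\,\mathrm{OPT}}\le\sqrt{27nW}$. ∎

## C Cut certificates

Let $s$ be the largest power of two not exceeding $\max\{1,\sqrt{m/(Wb)}\}$. The instance $E(H,W)$ has $r=2m/s$ blocks, with tops $u_1,\dots,u_r$. Put $K_i=A(u_i)\cup\{u_i\}$. Each $K_i$ has total weight at most $4sW$, and each operation lies in at most four of these sets.

Choose $J\subseteq\{1,\dots,r\}$ uniformly at random, and let $Y$ be the ideal $\bigcup_{i\in J}K_i$.

**Lemma 11.** *If a fixed ideal $Z$ has $L(Z)>r+176sWb$, then $\Pr[Z\subseteq Y]\le2^{-b}$ and $\Pr[Y\subseteq Z]\le2^{-b}$.*

*Proof.* If $Z$ contains a vertex above the blocks, the first probability is zero. Otherwise each $z\in Z$ has an index set $S_z=\{i:z\in K_i\}$ with between one and four members. Choose a maximal pairwise disjoint collection of these sets, and let $\mu$ be its size.

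The union of the collection has at most $4\mu$ indices and meets every $S_z$. So $Z$ is covered by at most $4\mu$ of the sets $K_i$, and $L(Z)\le16\mu sW$. This gives $\mu>11b$. The event $Z\subseteq Y$ requires $J$ to meet each of the $\mu$ disjoint sets. Its probability is at most $(15/16)^\mu\le2^{-b}$, since $(15/16)^{11}<1/2$.

For the second probability, let $\nu$ be the number of indices with $u_i\notin Z$. The live vertices at or above the block tops are tops of disjoint subtrees, so they weigh at most $r$ in total. Any other live vertex has a consumer outside $Z$ in some block $i$. That vertex lies in $K_i$, and $u_i\notin Z$. Hence $L(Z)\le r+4sW\nu$, which gives $\nu>b$. The event $Y\subseteq Z$ requires $J$ to avoid these $\nu$ indices, so its probability is at most $2^{-\nu}\le2^{-b}$. ∎

**Proof of Theorem 7.** Suppose that all $N$ queries have value greater than $W+r+176sWb$. For a query $(v,\mathcal L)$, let $Z^-$ be the intersection and $Z^+$ the union of all members of $\mathcal L$. Both belong to $\mathcal L$. Since $c(v)\le W$, both satisfy the hypothesis of Lemma 11.

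The probability that some query has $Z^-\subseteq Y$ or $Y\subseteq Z^+$ is therefore at most $2N\cdot2^{-b}=1/2$. Fix a $Y$ for which this does not happen, and take an order that runs $Y$ first.

Every prefix $X$ of this order is contained in $Y$ or contains $Y$. If $X$ belonged to the family of a query, then $Z^-\subseteq X\subseteq Y$ or $Y\subseteq X\subseteq Z^+$. So the order meets no query, a contradiction.

The value of the certificate is thus at most $W+r+176sWb$. If $Wb\le m$, the three terms are at most $1$, $4$ and $176$ times $\sqrt{mWb}$. If $Wb>m$, then $s=1$ and the sum is at most $179Wb$. ∎
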